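# The Communication Cost of Invariant Federated Learning: Tight Bounds via Client Exit and Penalty Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines, up to logarithmic factors, how many bits federated clients must upload to learn an invariant linear predictor. With $N$ clients, $d$ features and invariance error $\varepsilon$, the cost is
$$\tilde\Theta\big(d^2\min\{N_\varepsilon,d\}+dN_\varepsilon\big),\qquad N_\varepsilon=\min\{N,1/\varepsilon\}.$$
The lower bound covers all randomized interactive protocols and uses no complexity assumption. Two well-conditioned Gaussian clients already need $\Omega(d^2)$ bits to estimate their causal parameter to constant accuracy, even when it is identifiable with a constant gap. Risk minimization on the same clients needs $\tilde O(d)$ bits. Two protocols give the upper bound. In one, $\tilde O(d/\varepsilon)$ random clients each send a single message of about the size of a model. In the other, all but $\tilde O(d^2)$ clients exit with one bit, and invariance is certified for every client that exits.

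**Index Terms**—Invariant learning, federated learning, communication complexity, client exit, out-of-distribution generalization, edge intelligence

## I. Introduction

Edge devices collect data in different environments and have little uplink bandwidth. Federated learning (FL) lets them train a shared model without pooling their data [2]. A model that minimizes the average risk may, however, rely on correlations that change between devices. It can then fail on a device that took no part in training.

Hao et al. [1] address this with two measures. Slow or atypical clients exit. The remaining clients add a local invariance penalty to their losses, so that the model still serves those who left. Their algorithm, FedIPG, sends the same messages as FedAvg. This raises two questions. Can invariance be learned at the communication cost of ordinary training? How far can participation fall before that becomes impossible?

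We answer both for linear prediction with invariant feature selection, the setting of [3], [5], [6]. The contributions are as follows:

- We determine the communication cost up to logarithmic factors, for every number of clients and every small error (Theorem 1).
- We prove that no local penalty, and no other mechanism, always recovers the invariant parameter at the cost of risk minimization. Two clients exchanging models need $\tilde\Omega(d)$ rounds, where risk minimization needs logarithmically many (Theorem 4).
- We give an exit rule with a guarantee for each exited client (Theorem 2) and a one-round sketch of the whole invariance penalty (Theorem 3). For $1/\varepsilon\le\min\{N,d\}$, the necessary and sufficient number of model-sized uploads is $\tilde\Theta(d/\varepsilon)$. If fewer clients stay, they must upload proportionally more.

## II. Related Work

In centralized learning, invariant causal prediction [3] and invariant risk minimization [4] seek predictors that are optimal in every environment on the features they use. Scalar gradient penalties need not capture this property [8]. We use the coordinatewise penalty of Fan et al. [5]; see also [7]. Parulekar et al. [9] bound the number of environments needed for invariance to generalize.

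The closest result is due to Gu et al. [6], who prove that finding a nontrivial invariant predictor is NP-hard with two environments. We borrow their idea of encoding a Boolean witness in an invariant support. Zhou et al. [10] give another conditional computational barrier. These results concern running time, which is free in our model.

In the federated domain, FedIIR [11], FL Games [12] and FedIPG [1] are algorithms for invariant learning. A recent survey lists communication-efficient federated causal discovery as an open problem [13]. Quadratic communication lower bounds are known for regression [14], [15], but they cannot hold at bounded condition number and moderate accuracy, where gradient descent uses $\tilde O(d)$ bits per client. We know of no earlier communication lower bound specific to invariant learning.

Several of our tools adapt known ideas. The exit rule is a deterministic form of online row sampling [16]. The sketch combines precision sampling [17] with sign projections [18]. Lemma 2 is a robust, biased relative of results of Odlyzko [19] and Friedgut, Kalai and Naor [20]. Lemmas 3 and 4 combine locally computable small-bias distributions [21], information direct sums [22] and the discrepancy bound on information [23]. Theorem 5 reduces from majority, as in [14].

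## III. The System Model and the Cost of Invariance

### A. The Federated Model with Client Exit

Client $i\in[N]$ has a distribution of $(X,Y)\in\mathbb R^d\times\mathbb R$ and knows $\Sigma_i=\mathbb E_iXX^\top$ and $b_i=\mathbb E_iXY$. Its risk is $R_i(w)=\frac12\mathbb E_i(Y-\langle w,X\rangle)^2$, so $\nabla R_i(w)=\Sigma_iw-b_i$. Write $R$ and $\bar b$ for the averages over all clients.

**Assumption 1** (Convexity, Smoothness and Bounded Signal). For every $i$, $\frac12I\preceq\Sigma_i\preceq2I$ and $\|b_i\|\le2$.

All parties share randomness. At each step the server uses the bits received so far to choose a client. That client uploads one bit, which may depend on its data and on all earlier bits. At the end the server outputs $\hat w$. The *cost* is the worst-case number of uploaded bits. Downlink and computation are free, as in the blackboard model of [14]. A client *exits* when it stops uploading.

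### B. Parameter Orthogonality and the Invariant Penalty

Define
$$J_i(w)=\sum_{j:\,w_j\ne0}\big(\partial_jR_i(w)\big)^2,\qquad J=\frac1N\sum_iJ_i .$$
Up to a factor of 4, $J_i(w)$ is the risk that client $i$ would save by refitting $w$ on the same features. The average includes the exited clients.

A parameter is *invariant* if $J(w)=0$. This is the orthogonality condition $\langle\nabla R_i(w),w\rangle=0$ of [1], imposed coordinate by coordinate. Let $w^I$ be an invariant parameter of least average risk. We call $\hat w$ an *$\varepsilon$-solution* if
$$J(\hat w)\le\varepsilon,\qquad R(\hat w)\le R(w^I)+\sqrt\varepsilon .$$
Let $\mathsf B(N,d,\varepsilon)$ be the least cost of finding one with probability at least $2/3$ on every instance satisfying Assumption 1.

**Table I. Summary of Notations**

| Notation | Definition |
|---|---|
| $N_\varepsilon$, $L$ | $\min\{N,1/\varepsilon\}$ and $\log(d/\varepsilon)$ |
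| $\tilde O,\tilde\Omega,\tilde\Theta$ | Bounds up to powers of $L$ |
| $c$, $C$ | Positive absolute constants, which may change between uses |
| $v_S$, $\mathbf 1_S$ | Restriction of $v$ to $S$, and the indicator of $S$ |

**Theorem 1** (The Communication Cost of Invariance). *There are absolute constants $d_0,\varepsilon_0>0$ such that, for all $N\ge2$, $d\ge d_0$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\ \le\ \frac{\mathsf B(N,d,\varepsilon)}{d^2\min\{N_\varepsilon,d\}+dN_\varepsilon}\ \le\ CL^4 .$$

Section IV proves the upper bound and Section V the lower bound. We assume $d\ge d_0$ and $\varepsilon\le\varepsilon_0$ throughout.

## IV. The Basis of Client Exit and Penalty Sketching

### A. Selecting a Parameter at the Server

Put $\gamma=\sqrt\varepsilon/7$ and $\iota=(\gamma/d)^4$. *Rounding* a vector means rounding its entries toward zero on a fixed grid, with Euclidean error at most $\iota$. For the vectors below this takes $O(L)$ bits per entry.

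Let $\mathcal W$ be the set of roundings of the ball of radius 4. Then $\log|\mathcal W|=O(dL)$, and $J_i\le100$ on $\mathcal W$. Assumption 1 gives $\|w^I\|\le4$. The rounding $\tilde w$ of $w^I$ has support inside that of $w^I$, so $J_i(\tilde w)\le4\iota^2$ for all $i$.

Write $\partial_jR_i(w)=\langle r_{ij},w^+\rangle$, where $r_{ij}$ is row $j$ of $(\Sigma_i,-b_i)$ and $w^+=(w,1)$. Then $\|r_{ij}\|\le3$, and $\|w^+\|\le5$ on $\mathcal W$.

**Lemma 1** (Selection). *Suppose that $\tilde w\in\mathcal A\subseteq\mathcal W$, that $J\le\gamma^2$ on $\mathcal A$, and that $\|\hat b-\bar b\|\le\gamma$. Then a maximizer $\hat w$ of $\langle\hat b,w\rangle$ over $\mathcal A$ is an $\varepsilon$-solution.*

*Proof.* We have $R(w)-R(0)=\frac12\langle w,\nabla R(w)\rangle-\frac12\langle\bar b,w\rangle$ and $|\langle w,\nabla R(w)\rangle|\le\|w\|\sqrt{J(w)}$. Hence
$$R(\hat w)-R(w^I)\le2\gamma+\tfrac12\langle\bar b,w^I-\tilde w\rangle+\tfrac12\langle\bar b-\hat b,\tilde w-\hat w\rangle\le6\gamma+\iota\le\sqrt\varepsilon.\qquad\blacksquare$$

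To obtain $\hat b$, average the rounded $b_i$ of all clients, or of $O(1/\varepsilon)$ random clients if that is fewer. By Chebyshev's inequality this succeeds with probability $0.99$. It costs $O(dN_\varepsilon L)$ bits.

### B. An Exit Rule with a Guarantee for Every Client

**Algorithm 1: Certified exit**

1. The server sets $Q_j=\iota I_{d+1}$ for each feature $j$.
2. Clients arrive one at a time, in any order. Client $i$ uploads $(j,r)$, where $r$ is the rounding of $r_{ij}$, for each $j$ with $r^\top Q_j^{-1}r>1$. If there is no such $j$, it sends one bit and exits.
3. For each upload $(j,r)$, the server adds $rr^\top$ to $Q_j$.
4. Finally, the server forms $\mathcal A=\{w\in\mathcal W:\sum_{j:w_j\neq0}(w^+)^\top Q_jw^+\le\gamma^2/4\}$.

**Theorem 2** (Guarantee for Exited Clients). *Algorithm 1 uploads at most $\min\{Nd,Cd^2L\}$ rows of $O(dL)$ bits each. Moreover, $\tilde w\in\mathcal A$, and $J_i(w)\le\gamma^2/2$ for every $w\in\mathcal A$ and every client $i$ that arrived.*

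*Proof.* Each upload at least doubles $\det Q_j$. After $k$ uploads for feature $j$ we therefore have $2^k\le(1+9k/\iota)^{d+1}$, so $k=O(dL)$.

Every rounded row $r$ for feature $j$ satisfies $\langle r,w^+\rangle^2\le(w^+)^\top Q_jw^+$ for the final $Q_j$. This is immediate if $r$ was uploaded. Otherwise it follows from Cauchy–Schwarz, since $Q_j$ only increases. Thus $\sqrt{J_i(w)}\le\gamma/2+5\iota\sqrt d\le\gamma/\sqrt2$ on $\mathcal A$.

If $\tilde w_j\neq0$, every rounded row for feature $j$ has $|\langle r,\tilde w^+\rangle|\le7\iota$. At $\tilde w$ the sum in step 4 is at most $d(25\iota+CdL\iota^2)\le\gamma^2/4$. $\blacksquare$

Under this rule a client exits when its constraints are already implied by those of earlier clients. Being atypical is not by itself a reason to exit.

### C. A One-Round Sketch of the Invariant Penalty

**Theorem 3** (Invariance from One Short Message per Participant). *Draw $M=\lceil CdL/\varepsilon\rceil$ clients independently and uniformly. From one message of $O(dL^3)$ bits per draw, the server can compute a function $\hat J$ such that, with probability at least $0.9$,*
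$$|\hat J(w)-J(w)|\le\tfrac12J(w)+\tfrac18\gamma^2\qquad\text{for all }w\in\mathcal W.$$

*Proof.* A drawn client $i$ runs independent tests $t=0,\dots,100d$. In test $t$, the shared randomness supplies a uniform feature $j_t$ and a threshold $\vartheta_t=\sqrt{(t+U_t)/d}$, with $U_t$ uniform on $[0,1]$.

For $t=0$ the client uploads the rounded row $r_{ij_0}$, and $\hat v_0(w)$ is its inner product with $w^+$. For $t\ge1$ it uploads the rounded values $\langle r_{ij_t},\zeta\rangle$ for $\lceil CdL/t\rceil$ shared random sign vectors $\zeta$. The server multiplies each value by $\langle\zeta,w^+\rangle$ and averages, obtaining $\hat v_t(w)$. The total length is $O(dL^3)$.

Fix $w$. Each test satisfies
$$|\hat v_t(w)-\partial_{j_t}R_i(w)|\le\vartheta_t/10$$
except with probability $\iota$. For $t=0$, failure requires $U_0<2500d\iota^2$. For $t\ge1$, the unrounded summands are unbiased products of subgaussian variables, so Bernstein's inequality applies. Rounding adds at most $5\iota\sqrt{d+1}\le\vartheta_t/20$.

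Let $Z$ count the tests with $w_{j_t}\ne0$ and $|\hat v_t(w)|>\vartheta_t$. Let $\hat J(w)$ be the average of $Z$ over the $M$ draws. Put $v_j=\partial_jR_i(w)$ if $w_j\neq0$, and $v_j=0$ otherwise. For $a>0$,
$$\sum_t\Pr(|v_{j_t}|>a\vartheta_t)=\frac1d\sum_j\min\{dv_j^2/a^2,\ 100d+1\}.$$
Taking $a=0.9$ and $a=1.1$ shows that $\mu_i=\mathbb E[Z\mid i]$ satisfies $|\mu_i-J_i(w)|\le J_i(w)/4+101d\iota$.

Given $i$, $Z$ is a sum of independent indicators with mean $\mu_i\le130$. With $\mu=\mathbb E\mu_i$, it follows for $|\lambda|\le1$ that
$$\mathbb Ee^{\lambda Z}\le\mathbb E\exp\big((e^\lambda-1)\mu_i\big)\le\exp(\lambda\mu+C\lambda^2\mu).$$
A small constant $|\lambda|$ gives $\Pr(|\hat J(w)-\mu|>\mu/10+\gamma^2/16)\le2e^{-cM\gamma^2}$. A union bound over $\mathcal W$ finishes the proof. $\blacksquare$

*Proof of the upper bound in Theorem 1.* We supply the set $\mathcal A$ for Lemma 1.

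- If $N\le1/\varepsilon$, run Algorithm 1 on all clients. This costs $O(N+d^2\min\{N,d\}L^2)$ bits.
- If $1/\varepsilon<N$ and $1/\varepsilon\le d$, use Theorem 3 with $\mathcal A=\{\hat J\le\gamma^2/4\}$. This costs $O(d^2L^4/\varepsilon)$ bits.
- Otherwise run Algorithm 1 on $M$ random clients, at cost $O(M+d^3L^2)$. If $J(w)>\gamma^2$, at least a $\gamma^2/200$ fraction of clients have $J_i(w)>\gamma^2/2$. With probability $0.9$ the sample contains such a client for every such $w\in\mathcal W$, so $J\le\gamma^2$ on $\mathcal A$. $\blacksquare$

## V. Communication Analysis of Arbitrary Invariant Learning Algorithms

**Theorem 4** (The Lower Bound for Identifiable Causal Models). *There is an absolute constant $c_0\in(0,1/100]$ with the following property. For each integer $1\le m\le\min\{N/2,cd\}$, there is a distribution on instances satisfying Assumption 1 such that:*

*(a) All clients are Gaussian, with $Y=\langle w^I,X\rangle+\text{noise}$. The noise has the same law at every client and is independent of the features in the support of $w^I$. Also $\frac12\le\|w^I\|^2\le1$ and $R(0)-R(w^I)\ge\frac18$.*

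*(b) For every $w$, $\ J(w)\ge\dfrac cm\min\{\|w\|^2,\|w-w^I\|^2\}$.*

*(c) Every protocol of cost $B$ satisfies $\Pr(\|\hat w-w^I\|\le c_0)\le C\Big(\dfrac B{md^2}+\dfrac1d\Big)$.*

By (a), the clients are linear causal models that share the mechanism of $Y$: order the variables as the support of $w^I$, then $Y$, then the rest. By (b), $w^I$ is the only nonzero invariant parameter.

In the construction, two sides hold $\Theta(md)$ pairs of strings, and exactly one pair differs by a codeword. The support of $w^I$ spells out that pair and a witness. The main obstacle is the bound on the covariances, under which one wrong bit contributes only $O(1/d)$ to $J$. A false witness must therefore fail many checks at once.

### A. Selectors and a Hidden Pair Problem

The next two lemmas are proved in the Appendix.

**Lemma 2** (Selectors). *There are $\delta\in(0,1/10]$ and an even integer $K\ge1/\delta$ such that, for all large $n$, some $H\in\{-1,2\}^{Kn\times n}$ with columns $h_p$ satisfies:*

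*(a) $\sqrt{Kn}\|v\|\le\|Hv\|\le2\sqrt{Kn}\|v\|$ for all $v$;*

*(b) $\|(Hv)_T\|\le\frac12\sqrt{Kn}\|v\|$ whenever $|T|\le\delta Kn$;*

*(c) $\min_p\|h-h_p\|\le C\operatorname{dist}(h,\operatorname{range}H)$ for all $h\in\{-1,2\}^{Kn}$.*

**Lemma 3** (Sparse Code). *For all large multiples $n$ of 100, there is a nonnegative integer matrix $G$ of size $n\times(n/100)$, with row sums 3 and column sums 300, such that:*

*(a) for binary $z$, the Hamming weight of $Gz\bmod2$ is at least that of $z$;*

*(b) no nonempty set of fewer than $cn$ rows sums to zero modulo 2.*

In the *hidden pair problem*, side $\sigma\in\{1,2\}$ holds strings $a_\sigma^{pq}\in\{0,1,2,3\}^n$ for $p\in[n]$ and $q\in[m]$. They are independent and uniform, except that at one uniform index $(p^*,q^*)$,
$$a_2^{p^*q^*}=a_1^{p^*q^*}+2Gz^*+u^*\pmod4,$$
where $z^*$ and $u^*$ are uniform binary vectors. Each side's input alone is uniform.

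**Lemma 4** (Hidden Pair). *The transcript of a two-party protocol with $B$ bits identifies $(p^*,q^*)$ with probability at most $C(B/(mn^2)+1/n)$.*

*Proof.* The Fourier coefficient of $2Gz^*+u^*$ at a nonzero $\chi\in\mathbb Z_4^n$ is
$$\mathbb E(-1)^{\langle\chi,Gz^*\rangle}\prod_t\frac{1+\mathrm i^{\chi_t}}2 .$$
It vanishes if some $\chi_t=2$. Otherwise it vanishes unless the rows in the support of $\chi$ sum to zero modulo 2. By Lemma 3(b), its modulus is at most $\lambda=e^{-cn}$. Thus the hidden pair $(a_1,a_2)$ satisfies
$$|\mathbb E\varphi_1(a_1)\varphi_2(a_2)-\mathbb E\varphi_1\,\mathbb E\varphi_2|\le\lambda\sqrt{\mathbb E\varphi_1^2\ \mathbb E\varphi_2^2}\tag{1}$$
for all real functions $\varphi_1,\varphi_2$.

Fix the protocol's randomness. Let $P_0$ be the law of the transcript $\Pi$ when all strings are independent, and $P_{pq}$ its law when the hidden index is $(p,q)$. In the independent case, let $\varphi_\sigma$ be the density of $a_\sigma^{pq}$ given $\Pi=\pi$, relative to the uniform law. The inputs that produce $\pi$ form a rectangle, so
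$$P_{pq}(\pi)=P_0(\pi)\,\mathbb E\varphi_1(a_1)\varphi_2(a_2).$$

Put $\beta=\lambda^{-1/2}$ and $t_\sigma=\mathbb E[\varphi_\sigma1\{\varphi_\sigma>\beta\}]$. Then $t_\sigma\le(\mathbb E\varphi_\sigma\ln\varphi_\sigma+1)/\ln\beta$. Applying (1) to $\varphi_\sigma1\{\varphi_\sigma\le\beta\}$ gives
$$P_{pq}(\pi)\ge P_0(\pi)(1-t_1-t_2-\sqrt\lambda).$$
Summing over $\pi$,
$$\operatorname{TV}(P_0,P_{pq})\le\frac{I(a_1^{pq};\Pi)+I(a_2^{pq};\Pi)+2}{\ln\beta}+\sqrt\lambda,$$
with mutual information computed in the independent case. There, $\sum_{p,q}I(a_\sigma^{pq};\Pi)\le B$. The success probability is at most $1/(nm)$ plus the average of these distances. $\blacksquare$

### B. Encoding a Witness

Let $n$ be a multiple of $100m$. Split $[n]$ into $m$ groups and write positions as $(q,t)\in[m]\times[n/m]$. Group indices are added modulo $m$.

A *legal word* is determined by $p\in[n]$, $q\in[m]$, binary vectors $z,u$, and $\alpha_1\in\{0,1,2,3\}^n$. It is the binary vector with three blocks:

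1. The selectors $\xi=(h_p+\mathbf 1)/3$ and $\xi'=(h_q+\mathbf 1)/3$, the vectors $z$ and $u$, and the two binary digits of each entry of $\alpha_1$.
2. The four binary digits of each entry of $\alpha_1+2Gz+u$, and three *gates* $g_0,g_1,g_2\in\{0,1\}^n$, each the indicator of group $q$. The two low digits encode $\alpha_2=\alpha_1+2Gz+u\bmod4$.
3. The complement of blocks 1 and 2. The part corresponding to $\xi$ is denoted $\bar\xi$.

Legal words form a set $\mathcal Y\subset\{0,1\}^{D_0}$, where $D_0$ is a constant multiple of $n$. Each has weight $D_0/2$. For arbitrary $y\in\mathbb R^{D_0}$, the symbols $\xi,\bar\xi,g_\sigma,\alpha_\sigma$ denote the corresponding linear functions of $y$. Let $y^*$ be the word with parameters $(p^*,q^*,z^*,u^*,a_1^{p^*q^*})$.

**Lemma 5** (Robustness of the Encoding).

*(a) Every binary $y$ satisfies $\operatorname{dist}(y,\mathcal Y)\le C\operatorname{dist}(y,\operatorname{aff}\mathcal Y)$.*

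*(b) With probability $1-o(1)$, every legal $y$, with indices $(p,q)$, satisfies*
$$\|y-y^*\|^2\le C\sum_{\sigma}\|a_\sigma^{pq}-\alpha_\sigma\|^2 .$$

*Proof.* (a) Let $y'$ be the projection of $y$ on $\operatorname{aff}\mathcal Y$, and let $r=\|y-y'\|$. At $y'$, the vector $3\xi-\mathbf 1$ lies in the range of $H$, and $3\xi'-\mathbf 1$ lies in the span of $h_1,\dots,h_m$. By Lemma 2(c), the same vectors at $y$ are within $Cr$ of some $h_p$ and $h_q$. If $q>m$, Lemma 2(a) gives $r\ge c\sqrt n$ and the claim is trivial.

Otherwise let $y^\circ$ be the legal word with these $p,q$ and with $z,u,\alpha_1$ read from $y$. In block 1, both $y$ and $y'$ are within $Cr$ of $y^\circ$.

On $\mathcal Y$, and hence on its affine hull, the gates and the four-digit numbers are $C$-Lipschitz affine functions of block 1. Indeed, $\|G\|\le30$. Also, the value of a gate on group $q'$ is entry $q'$ of $H^\dagger(3\xi'-\mathbf 1)$, where the pseudoinverse $H^\dagger$ has norm at most $(Kn)^{-1/2}$.

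So these quantities differ by at most $Cr$ in norm between $y$ and $y^\circ$. They are integers that determine their digits, so block 2 differs in at most $Cr^2$ places. The bound for block 3 follows because the complement relation holds at $y'$.

(b) Let $\Delta$ be the sum on the right. Modulo 4, the strings $2Gz+u$ and $a_2^{pq}-a_1^{pq}$ differ in at most $\Delta$ places.

There are at most $2^{1.01n}$ strings $2Gz+u$, and a Hamming ball of radius $n/20$ in $\mathbb Z_4^n$ has at most $2^{0.37n}$ points. Except with probability $nm2^{-n/2}$, we therefore have $\Delta\ge n/20$ whenever $(p,q)\ne(p^*,q^*)$. This suffices for those words.

If $(p,q)=(p^*,q^*)$, then $u$ and $Gz\bmod2$ each differ from their starred versions in at most $\Delta$ places. So does $z$, by Lemma 3(a), and so does $\alpha_1$. Since $G$ has bounded column sums, $y$ and $y^*$ differ in $O(\Delta)$ places. $\blacksquare$

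### C. Construction of the Clients

**Public checks.** Let $H'$ be the matrix of Lemma 2 with $D_0$ columns and $D_1=KD_0$ rows. Let $P$ be the projection on $\operatorname{aff}\mathcal Y$, and let the orthogonal matrix $U$ send $P(0)$ to the first coordinate axis. Set
$$\Lambda(y)=H'U(y-P(y))/\sqrt{D_1}.$$
This affine map is 2-Lipschitz, vanishes on $\mathcal Y$, and has $\|\Lambda(0)\|_\infty\le2$. By Lemmas 2(a,b) and 5(a), every binary $y$ satisfies
$$\|\Lambda(y)_T\|\ge c\operatorname{dist}(y,\mathcal Y)\qquad\text{if }|T^c|\le\delta D_1.\tag{2}$$

Let $\mathcal L$ be the Laplacian of a 3-regular graph on $[D_1]$ in which every set $T'$ of at most half the vertices has at least $c|T'|$ outgoing edges. Such graphs exist for all large even orders [24].

The variables are $x=(y,f_+,f_-)\in\mathbb R^D$, with $D=D_0+2D_1$. Put $\nu=f_++f_-$ and
$$\Phi_0(x)=\frac{(\mathbf 1^\top x-D+D_0/2)^2}{2D},\qquad\Phi_1(x)=\langle f_+-f_-,\Lambda(y)\rangle+\tfrac12\nu^\top\mathcal L\nu .$$

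**Private checks.** There are $2m$ client types $(\sigma,k)\in\{1,2\}\times[m]$. Type $(\sigma,k)$ holds the $n\times n$ matrix
$$A_{\sigma k}[(q,t),p]=(a_\sigma^{pq})_{(q+k,t)}-\tfrac32 .$$
Its entries are independent, centered and bounded. By (6) in the Appendix, all $2m$ matrices have norm at most $C\sqrt n$ with probability $1-o(1)$. A matrix that exceeds this bound is replaced by zero. Define
$$V_{\sigma k}(y)_{(q,t)}=\big(A_{\sigma k}H^\dagger(2\xi-\bar\xi)\big)_{(q,t)}+\tfrac32-(\alpha_\sigma)_{(q+k,t)},$$
$$\Psi_{\sigma k}(x)=\langle g_\sigma-g_0,V_{\sigma k}(y)\rangle .$$
The shift by $k$ makes each entry of $\alpha_\sigma$ appear once, so $V_{\sigma k}$ is $C$-Lipschitz for every $m$. Consequently:

($\star$) Each of $\Phi_0,\Phi_1,\Psi_{\sigma k}$ is quadratic, has Hessian norm at most $C$, and has gradient entries at most $C$ in absolute value at $x=0$.

**Risks.** For small absolute constants $\kappa$ and $\tau$, fixed below in that order, let
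$$F_{1k}=\tfrac12\|x-\mathbf 1\|^2+\tau(\Phi_0+\kappa\Phi_1+\kappa\Psi_{1k}),\qquad F_{2k}=\tfrac12\|x-\mathbf 1\|^2+\tau\kappa\Psi_{2k},$$
$$R_{\sigma k}(w)=1+F_{\sigma k}(\sqrt D\,w)/D .$$
By ($\star$), the moments satisfy $\|\Sigma-I\|\le C\tau$ and $\|b-\mathbf 1/\sqrt D\|\le C\tau$, so Assumption 1 holds. Also $\min R_{\sigma k}\ge\frac32-\frac12b^\top\Sigma^{-1}b>0$. Hence $R_{\sigma k}$ is the risk of a centered Gaussian law of $(X,Y)$.

Give every client a type, using each type at least $N/(4m)$ times. Take $n$ to be the largest multiple of $100m$ with $D\le d$, so that $n=\Theta(d)$. The other $d-D$ features are independent standard Gaussians. Their squared coefficients add equally to $J$ and to both squared distances in Theorem 4(b), so we ignore them.

### D. Identifiability and the Proof of Theorem 4

Let $\mathcal E$ be the event that Lemma 5(b) holds and no matrix is replaced. It has probability $1-o(1)$, and we work on it.

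Call $x^\circ=(y^\circ,\mathbf 1,\mathbf 1)$ *legal* if $y^\circ\in\mathcal Y$. Let $S^\circ$ be its support and $(p,q)$ its indices. At $x^\circ$, both $\nabla\Phi_0$ and $\nabla\Phi_1$ vanish. The gradient of $\Psi_{\sigma k}$ equals $V_{\sigma k}$ on $g_\sigma$, equals $-V_{\sigma k}$ on $g_0$, and is zero elsewhere.

Since $2\xi-\bar\xi=h_p$, entry $(q',t)$ of $V_{\sigma k}$ is $(a_\sigma^{pq'}-\alpha_\sigma)_{(q'+k,t)}\in[-3,3]$. Only the gates of group $q$ lie in $S^\circ$. Put
$$v_k^2=\sum_\sigma\sum_t(a_\sigma^{pq}-\alpha_\sigma)_{(q+k,t)}^2,\qquad x^*=(y^*,\mathbf 1,\mathbf 1).$$
Lemma 5(b) then reads
$$\|x^\circ-x^*\|^2\le C\sum_kv_k^2.\tag{3}$$

**Lemma 6** (Soundness on Binary Points). *Let $\Gamma_k=(F_{1k}-F_{2k})/\tau$. For $S\subseteq[D]$, put $s=\mathbf 1_S$ and $\omega_k=\|\nabla\Gamma_k(s)_S\|$. If $\kappa$ is a small enough constant, one of the following holds:*

*(i) $\|s\|\le C\omega_k$ for all $k$;*

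*(ii) some legal $x^\circ$ satisfies $\|s-x^\circ\|+v_k\le C\omega_k$ for all $k$.*

*In both cases $\|\nabla\Psi_{2k}(s)_S\|\le C\omega_k$. The constants do not depend on $\tau$.*

*Proof.* We have $\nabla\Phi_0(s)=\ell\mathbf 1$, where $\ell=(D_0/2-|S^c|)/D$.

Suppose first that $|S^c|>\delta D_1$. Since $D_0\le\delta D_1$, we get $|\ell|\ge\delta/6$. By ($\star$), the gradients of $\Phi_1$ and $\Psi_{\sigma k}$ at $s$, restricted to $S$, have norm at most $C\|s\|$. Thus $\omega_k\ge(\delta/6-C\kappa)\|s\|$. Fix $\kappa$ so that this coefficient is at least $\delta/12$. This gives (i) and the last claim.

Now suppose that $|S^c|\le\delta D_1$, and write $s=(y,f_+,f_-)$. Let $T=\{t:f_{+,t}=f_{-,t}=1\}$, so $|T^c|\le\delta D_1$. For $t\in T$, the two corresponding entries of $\nabla\Gamma_k(s)$ are $\ell+\kappa(\mathcal L\nu)_t\pm\kappa\Lambda(y)_t$. Therefore
$$\kappa\|\Lambda(y)_T\|\le\omega_k,\qquad\|(\ell\mathbf 1+\kappa\mathcal L\nu)_T\|\le\omega_k.\tag{4}$$
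By (2), a nearest legal word $y^\circ$ satisfies $\|y-y^\circ\|\le C\omega_k$.

At least $(1-4\delta)D_1$ vertices lie in $T$ together with all their neighbors, and $\mathcal L\nu$ vanishes there. So (4) gives $|\ell|\sqrt{D_1}\le C\omega_k$, and then $\|(\mathcal L\nu)_T\|\le C\omega_k$. For $t\in T$, $(\mathcal L\nu)_t$ is at least the number of neighbors of $t$ outside $T$. Expansion gives $|T^c|\le C\omega_k^2$. Hence $\|s-x^\circ\|\le C\omega_k$.

Finally, let $\Gamma$ be either $\Gamma_k$ or $\Psi_{2k}$. Its gradient is $C$-Lipschitz and has bounded entries at $x^\circ$. Since $|S\triangle S^\circ|=\|s-x^\circ\|^2$,
$$\big|\,\|\nabla\Gamma(s)_S\|-\|\nabla\Gamma(x^\circ)_{S^\circ}\|\,\big|\le C\|s-x^\circ\|\le C\omega_k .$$
The gates $g_1,g_2$ give $\|\nabla\Gamma_k(x^\circ)_{S^\circ}\|\ge\kappa v_k$, so $v_k\le C\omega_k$. Also $\|\nabla\Psi_{2k}(x^\circ)_{S^\circ}\|\le\sqrt2v_k$, which gives the last claim. $\blacksquare$

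*Proof of Theorem 4.* Use the instance above, conditioned on $\mathcal E$, and put $w^*=x^*/\sqrt D$.

We first prove (b) with $w^*$ in place of $w^I$. Let $x=\sqrt Dw$ have support $S$. Put $\eta=\|x-\mathbf 1_S\|$ and $\rho_k^2=\sum_\sigma\|\nabla F_{\sigma k}(x)_S\|^2$. The gradient of $F_{2k}$, the difference of the two gradients, and Lemma 6 give
$$\eta\le\rho_k+C\tau(\omega_k+\eta),\qquad\tau\omega_k\le2\rho_k+C\tau\eta .$$
Thus $\eta\le C\rho_k+C\tau\eta$. Fixing $\tau$ small gives $\eta+\omega_k\le C\rho_k$ for all $k$. Lemma 6 and (3) now yield
$$\min\{\|x\|^2,\|x-x^*\|^2\}\le C\sum_k\rho_k^2\le CmD\,J(w).\tag{5}$$

At $x^*$ every $v_k$ is zero, so $J(w^*)=0$. By (5), the invariant parameters are exactly $0$ and $w^*$. We have $\frac12\le\|w^*\|^2\le1$ and $R(0)-R(w^*)\ge\|w^*\|^2/4\ge\frac18$. Hence $w^I=w^*$, which proves (b).

The residual $Y-\langle w^*,X\rangle$ is uncorrelated with the features in the support of $w^*$. By Gaussianity it is independent of them. Its variance $2R_{\sigma k}(w^*)$ is the same for all types, because $\Phi_0,\Phi_1,\Psi_{\sigma k}$ vanish at $x^*$. This proves (a).

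For (c), side $\sigma$ can simulate every client of a type $(\sigma,k)$, whether or not $\mathcal E$ holds. Both sides simulate the server, and they exchange only the uploaded bits. By Lemma 2(a), distinct selectors are at distance at least $c\sqrt D$. For small $c_0$, an output within $c_0$ of $w^*$ therefore determines $(p^*,q^*)$. Lemma 4 bounds the probability of this, and conditioning on $\mathcal E$ at most doubles it. $\blacksquare$

Consider the case $N=2$. Any algorithm that uploads $O(d\log d)$ bits per round needs $\Omega(d/\log d)$ rounds to come within $c_0$ of $w^I$. This includes FedIPG with $O(\log d)$-bit coordinates, for any penalty strength and any amount of local work. With $o(d/\log d)$ rounds it misses with probability $1-o(1)$. An exited client with $X\sim\mathcal N(0,I)$, independent noise and the same mechanism for $Y$ then suffers excess risk $\frac12\|\hat w-w^I\|^2\ge c_0^2/2$. The bound concerns recovery of $w^I$; it does not bound the cost of minimizing the FedIPG objective itself.

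### E. The Cost of Choosing among Invariant Parameters

**Theorem 5** (The Lower Bound for Selection). $\mathsf B(N,d,\varepsilon)\ge c\,dN_\varepsilon$.

*Proof.* Put $n=\lfloor d/2\rfloor$ and $m=\lfloor\min\{N/2,c_1/\varepsilon\}\rfloor$, for a small constant $c_1$. Draw independent uniform $x_1,\dots,x_m\in\{\pm1\}^n$, and let $Z=\sum_kx_k$.

Group the features into $n$ mutually uncorrelated pairs. A leftover feature is independent noise. On pair $j$, type $(k,\pm)$ has
$$\Sigma=\begin{pmatrix}1+x_{kj}/4&\pm1/4\\ \pm1/4&1-x_{kj}/4\end{pmatrix},\qquad b=\frac1{\sqrt n}\begin{pmatrix}1+x_{kj}/4\\1-x_{kj}/4\end{pmatrix}.$$
Use each type $\lfloor N/2m\rfloor$ times. The remaining clients use $x=0$ and the sign $+$. Assumption 1 holds, and the average of the clients' vectors $x$ is $\beta Z$ with $\beta\ge1/(2m)$.

Let $\mathcal Z$ be the set of parameters in which each pair is $(0,0)$, $(1,0)/\sqrt n$ or $(0,1)/\sqrt n$. Encode these choices by $s_j=0,1,-1$. Every point of $\mathcal Z$ is invariant, with
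$$R(0)-R(w)=\frac{\|s\|_1}{2n}+\frac{\beta\langle s,Z\rangle}{8n}.$$
A pair $(u,v)/\sqrt n$ with $u\neq0$ has penalty at least $((u-1)^2+v^2)/(16n)$ on average over the two signs. The symmetric bound holds if $v\ne0$. Thus $J(w)\ge c\operatorname{dist}(w,\mathcal Z)^2$.

Let $s$ encode a point of $\mathcal Z$ nearest to the protocol's output. On success this point has excess risk at most $C\sqrt\varepsilon$, so $\langle s,Z\rangle\ge\|Z\|_1-Cnm\sqrt\varepsilon$. On failure, $\langle s,Z\rangle\ge-\|Z\|_1$. Fix the protocol's randomness so that it succeeds with probability at least $2/3$. Since $\mathbb E\|Z\|_1\ge cn\sqrt m$ and $\operatorname{Var}\|Z\|_1\le nm$,
$$\mathbb E\langle s,Z\rangle\ge\tfrac13\mathbb E\|Z\|_1-\sqrt{nm}-Cnm\sqrt\varepsilon\ge cn\sqrt m .$$

Given the transcript $\Pi$, the vectors $x_k$ remain independent, because the inputs producing a transcript form a product set. Put $\mu_{kj}=\mathbb E[x_{kj}\mid\Pi]$. The law of total variance and Pinsker's inequality give
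$$\mathbb E\big\|\mathbb E[Z\mid\Pi]\big\|^2=\sum_{k,j}\mathbb E\mu_{kj}^2\le2\sum_{k,j}I(x_{kj};\Pi)\le2B .$$
Hence $\mathbb E\langle s,Z\rangle\le\sqrt{2nB}$, and $B\ge cnm$. $\blacksquare$

*Proof of the lower bound in Theorem 1.* Apply Theorem 4 with $m=\lfloor\min\{N/2,c_1d,c_1/\varepsilon\}\rfloor$, for a small constant $c_1$. By (b), an $\varepsilon$-solution is within $c_0$ of $0$ or of $w^I$. In the first case $R(\hat w)\ge R(0)-2c_0>R(w^I)+\sqrt\varepsilon$, a contradiction. So (c) gives $B\ge cmd^2$. Combining this with Theorem 5 completes the proof. $\blacksquare$

## VI. Conclusion

This paper determines the uplink cost of learning an invariant linear predictor, up to a factor $O(\log^4(d/\varepsilon))$. With few clients, invariance costs about $d$ times as much as risk minimization, and uploading whole covariance matrices is essentially optimal. With many clients, the cost can be spread so that each participant sends one short message and all others exit.

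The bounds are worst-case, and their constants are not optimized. The protocols assume that clients know their moments. Algorithm 1 uses the free downlink, and the server's final search takes exponential time, as the hardness result of [6] leads one to expect. Nonlinear representations and a charged downlink remain open.

## Appendix A: Proof of Lemma 2

We use the following bound [25, Theorem 4.6.1]. Let an $a\times b$ matrix $A$ have independent centered entries of variance one, bounded by 2. With probability at least $1-2e^{-t^2}$,
$$\big|\|Av\|-\sqrt a\big|\le C(\sqrt b+t)\qquad\text{for all unit }v.\tag{6}$$

Let the entries of $H$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. They have mean 0 and variance 2. Apply (6) to $H/\sqrt2$ with $t^2=n$. Apply it also to every set of $\lfloor\delta Kn\rfloor$ rows, with $t^2=\delta Kn\ln(e/\delta)+n$. For a small fixed $\delta$ and all large $K$, parts (a) and (b) hold with probability at least $0.9$.

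Let $\psi(t)=\min\{1,\operatorname{dist}(t,\{-1,2\})\}$. Let $\zeta$ be distributed as a row of $H$, and put $W=\langle\zeta,v\rangle$ for $\|v\|\le2$. Since $\zeta_p^2=\zeta_p+2$,
$$(W+1)(W-2)=2(\|v\|^2-1)+\sum_p(v_p^2-v_p)\zeta_p+2\sum_{p<p'}v_pv_{p'}\zeta_p\zeta_{p'} .$$
The terms on the right are orthogonal. The square of the left side is at most $C\psi(W)(1+W^4)$, and $\mathbb EW^8\le C$. Cauchy–Schwarz gives
$$(\|v\|^2-1)^2+\sum_pv_p^2(v_p-1)^2\le C\sqrt{\mathbb E\psi(W)} .$$
If the right side is small, then $\|v\|$ and some $v_p$ are close to 1. So there is a constant $\omega\in(0,\sqrt\delta]$, independent of $n$ and $K$, such that $\mathbb E\psi(W)\le2\omega$ implies $\|v-\mathbf e_p\|\le\sqrt\delta$ for some basis vector $\mathbf e_p$.

The function $\psi$ is 1-Lipschitz. The symmetrization and contraction inequalities give
$$\mathbb E\sup_{\|v\|\le2}\Big[\mathbb E\psi(W)-\frac1{Kn}\sum_t\psi((Hv)_t)\Big]\le4\sqrt{2/K}.$$
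The supremum is nonnegative, as $v=0$ shows. For large $K$, Markov's inequality bounds it by $\omega$ with probability at least $1/2$. Fix an $H$ with this property that also satisfies (a) and (b).

Let $h\in\{-1,2\}^{Kn}$, and let $Hv$ be its projection on the range of $H$. Then $\|v\|\le2$. If $\|h-Hv\|>\omega\sqrt{Kn}$, part (c) is immediate.

Otherwise the empirical mean of $\psi((Hv)_t)$ is at most $\omega$, so $\mathbb E\psi(W)\le2\omega$. Hence $\|h-h_p\|\le3\sqrt{\delta Kn}$ for some $p$. The nonzero entries of $h-h_p$ are $\pm3$, so there are at most $\delta Kn$ of them. By (a) and (b), the projection of $h-h_p$ on the range of $H$ has norm at most $\frac12\|h-h_p\|$. Therefore $\operatorname{dist}(h,\operatorname{range}H)\ge\frac12\|h-h_p\|$. $\blacksquare$

## Appendix B: Proof of Lemma 3

Put $n'=n/100$. Choose three independent uniform 100-to-1 maps $\phi_1,\phi_2,\phi_3:[n]\to[n']$, and set $(Gz)_t=\sum_jz_{\phi_j(t)}$.

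(a) Let $z$ have weight $r\ge1$. If $r>0.9n'$, at least $0.7n\ge r$ entries of $Gz$ equal 3. Otherwise, condition on $\phi_1$ and $\phi_2$. Then $z\circ\phi_3$ is uniform among at least $(n'/r)^{100r}$ vectors, and at most $(en/r)^r$ of them give $Gz\bmod2$ weight below $r$. There are at most $(en'/r)^r$ choices of $z$. The failure probability is at most
$$\sum_{1\le r\le0.9n'}\big[100e^2(r/n')^{98}\big]^r\le\sum_{r\ge1}30^{-r}<\tfrac14 .$$

(b) If $t$ rows sum to zero modulo 2, then $t$ is even and these rows meet at most $3t/2$ columns. The failure probability is at most
$$\sum_{\substack{2\le t\le cn\\ t\text{ even}}}\binom nt\binom{n'}{3t/2}\Big(\frac{3t}{2n'}\Big)^{3t}\le\sum_{1\le t\le cn}\big(C\sqrt{t/n}\big)^t<\tfrac14$$
for small $c$. Hence some $G$ has both properties. $\blacksquare$
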